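\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rmk}{Remark}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}

\title{Deterministic learning of uniform and balanced hypergraphs\\ in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{hidden hypergraph} problem, a learner must identify $m$ unknown edges on $n$ vertices by asking whether chosen sets of vertices contain an edge. This is the same as learning a monotone DNF from membership queries alone. It takes exponentially many queries in general, but the known hard instances mix short edges with long ones. Suppose that every edge has size $r$. Can a deterministic learner find all the edges in polynomial time? We show that it can, with $mr\log_2 n+\poly(m,r)$ queries. Earlier deterministic bounds grow like $m^{r/2}$, and the randomized bound of Angluin and Chen grows like $2^{4r}$. Our result holds for the much larger class of \emph{balanced} hypergraphs, in which the degrees and the ratio of edge sizes can both be unbounded. When the edge sizes differ by at most $\Delta$, we deterministically match the known lower bound up to a factor $2^{O(\Delta)}\poly(m,r)$.
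\end{abstract}

\section{Introduction}

A basic task in learning theory is to identify a Boolean function exactly by evaluating it at points of our choice. Monotone DNF formulas are a standard test case. They can be learned in polynomial time if the learner is also given counterexamples to its hypotheses, but not from membership queries alone~\cite{Ang88}. In this paper we look for conditions under which a learner needs neither counterexamples nor random bits.

We view the variables as vertices and the terms as the edges of a hypergraph. A membership query then becomes an \emph{edge-detecting query}, which asks whether a set of vertices contains an edge. In this form the problem models the search for combinations of substances that react together, where an experiment shows only whether some reaction took place~\cite{Tor99,BHW22}. Throughout, there are $n$ vertices and $m$ edges, each of size at most $r$.

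\paragraph{Learning from edge-detecting queries.}
Angluin and Chen~\cite{AC08} gave a deterministic algorithm that learns any graph with $O(m\log n)$ queries. They also showed that general hypergraphs need $\Omega((2m/r)^{r/2})$ queries. For $r\le m$, Abasi, Bshouty and Mazzawi~\cite{ABM14} gave a deterministic algorithm with $O((3e)^r(rm)^{r/2+1.5}+rm\log n)$ queries, and asked whether the remaining gaps can be closed.

The lower bound relies on edges of very different sizes. For \emph{uniform} hypergraphs, whose edges all have size $r$, Angluin and Chen~\cite{AC06} gave a randomized algorithm with $O(2^{4r}m\cdot\poly(r,\log n))$ queries. If the sizes differ by at most $\Delta$, their bound is $2^{O((1+\Delta/2)r)}m^{1+\Delta/2}\poly(\log n)$. Chang, Fu and Shih~\cite{CFS18} learn uniform hypergraphs with $mr\log n+(6e)^rm^{(r+1)/2}$ queries. All of these bounds are exponential in $r$.

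Balkanski, Hanguir and Wang~\cite{BHW22} asked which families of hypergraphs avoid this growth. They gave randomized algorithms with polynomially many queries for hypermatchings, and for hypergraphs in which both the degree and the ratio of edge sizes are bounded. They proposed finding further families in which neither the edge size nor this ratio is constant.

\paragraph{Uniform and balanced hypergraphs.}
We show that every uniform hypergraph can be learned deterministically in polynomial time. The only property of uniformity that we use is that $e\setminus h$ is not much larger than $h\setminus e$ for two edges $e$ and $h$. We call a hypergraph \emph{balanced} if this holds up to a constant factor, with a bounded number of exceptions for each $e$, and without counting the vertices that belong to $e$ alone. Balanced hypergraphs include the uniform ones, those of bounded rank, and both families of~\cite{BHW22}. One deterministic algorithm learns all of them in polynomial time.

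\paragraph{Technical take-away.}
A query is informative only if it omits a vertex of every known edge. To detect an unknown edge $e$, the omitted vertices must also lie outside $e$. We show that some such set of vertices has an efficiently decodable description of $O(\log(mr))$ bits, so that the learner can try every description.

Let $h$ be the known edge with the fewest vertices outside $e$. Every known edge either has many vertices outside $e\cup h$ or contains most of $h\setminus e$. Edges of the first kind are hit by a few hash buckets outside $h$. Edges of the second kind must be hit inside $h\setminus e$, which is an unknown and possibly tiny part of $h$. Naming the required vertices one at a time would give only a quasi-polynomial bound. Instead we take a \emph{minimal} set of such vertices. By minimality, some edge $g$ of the second kind contains exactly one of them. All the others lie in $h\setminus g$, a small set that can be specified by naming two known edges.

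The outer loop of our algorithm follows the independent covering families of~\cite{AC06}. The pseudorandom tools are standard: expander walks~\cite{AKS87}, their combination with pairwise independent hashing as in~\cite{BGG93,LLSZ97}, and the method of conditional expectations.

\paragraph{Organization.}
Section~\ref{sec:prob} defines the problem and Section~\ref{sec:contri} states the results. Section~\ref{sec:prelim} collects the tools. Theorem~\ref{thm:bal} is proved in Section~\ref{sec:bal} and Theorem~\ref{thm:almost} in Section~\ref{sec:almost}. Section~\ref{sec:lower} contains the lower bounds.

\section{Problem Statement}\label{sec:prob}

Let $V=[n]$. A hypergraph $H$ is a family of $m\ge1$ nonempty subsets of $V$, called edges, each of size at most $r$. As usual, no edge contains another, since the larger one would have no effect on any query. For $S\subseteq V$, the oracle returns
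\[
Q(S)=\begin{cases}1&\text{if $e\subseteq S$ for some $e\in H$,}\\0&\text{otherwise.}\end{cases}
\]
Thus $Q$ is the membership oracle of the monotone DNF $\bigvee_{e\in H}\bigwedge_{v\in e}x_v$.

\begin{prob}[Exact recovery]
Given $n$ and query access to $Q$, output $H$.
\end{prob}

We measure both the number of queries and the running time. The algorithms of Theorems~\ref{thm:bal} and~\ref{thm:almost} are not told $m$ or $r$.

\section{Our contributions}\label{sec:contri}

For an edge $e$, let $e^*$ be the set of vertices of $e$ that also belong to another edge.

\begin{defn}[Balanced hypergraph]
Let $\rho\ge1$ and $b\ge0$ be integers. An edge $e\in H$ is \emph{$(\rho,b)$-balanced} if
\[
|e^*\setminus h|\le\rho\,|h\setminus e|
\]
for all but at most $b$ edges $h\ne e$. The hypergraph is $(\rho,b)$-balanced if all its edges are.
\end{defn}

\paragraph{Balanced hypergraphs:} Our main theorem finds the balanced edges of an arbitrary hypergraph.

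\begin{thm}\label{thm:bal}
There is a deterministic algorithm that, given $\rho$, $b$ and query access to any hypergraph $H$, outputs a subfamily of $H$ containing every $(\rho,b)$-balanced edge. It makes at most
\[
mr\log_2n+r^4(2m)^{O(\rho)}(mr+1)^b
\]
queries and runs in time $\poly(n)\,(2m)^{O(\rho)}(mr+1)^b$. In particular, it recovers every $(\rho,b)$-balanced hypergraph.
\end{thm}

If $|e|\le|h|$, then $|e\setminus h|\le|h\setminus e|$. So every edge of minimum size is $(1,0)$-balanced, and we obtain the following.

\begin{coro}\label{cor:uniform}
Every $r$-uniform hypergraph can be recovered deterministically in time $\poly(n,m)$ with $mr\log_2n+\poly(m,r)$ queries. Moreover, all the shortest terms of any $m$-term monotone DNF can be found deterministically from membership queries in time $\poly(n,m)$.
\end{coro}

By counting, uniform hypergraphs need at least $\log_2\binom{\binom nr}{m}\ge mr\log_2n-mr\log_2r-m\log_2m$ queries. The bound in Corollary~\ref{cor:uniform} is therefore optimal up to an additive term that does not depend on $n$.

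\begin{rmk}
Theorem~\ref{thm:bal} also applies to the following families.
\begin{enumerate}
\item Every hypergraph is $(r,0)$-balanced and $(1,m-1)$-balanced. A hypermatching is $(1,0)$-balanced, since $e^*=\emptyset$.
\item Suppose the edge sizes are within a factor $\phi$ and every vertex has degree at most $d$. Then $\sum_h|h\cap e|\le d|e|$, so at most $2\phi d$ edges have more than half their vertices in $e$. All other edges satisfy $|h\setminus e|\ge|e|/(2\phi)$. Hence $H$ is $(\lceil2\phi\rceil,\lceil2\phi d\rceil)$-balanced.
\item Suppose the edge sizes are within a factor $\phi$ and $|h\setminus e|\ge\alpha|h|$ for all distinct edges $e,h$. Then $H$ is $(\lceil\phi/\alpha\rceil,0)$-balanced, whatever its degrees.
\end{enumerate}
Adding new vertices of degree one to the edges preserves balance. So $(1,0)$-balanced hypergraphs can have unbounded edge size, degree and size ratio at the same time.
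\end{rmk}

\paragraph{Almost uniform hypergraphs:} If the edge sizes differ by at most $\Delta$, then $H$ is $(\Delta+1,0)$-balanced, and Theorem~\ref{thm:bal} gives a factor $(2m)^{O(\Delta)}$. Our second theorem determines the coefficient of $\Delta$ in the exponent.

\begin{thm}\label{thm:almost}
There is a deterministic algorithm that, given an integer $\Delta\ge1$ and query access to any hypergraph $H$, outputs a subfamily of $H$ containing every edge whose size exceeds the minimum edge size by at most $\Delta$. It makes at most
\[
mr\log_2n+\poly(m,r)\,2^{O(\Delta)}\,(1+m/\Delta)^{\Delta/2}
\]
queries, and its running time is $\poly(n)$ times this bound.
\end{thm}

Taking $\Delta=r$ removes every assumption on the hypergraph.

\begin{coro}\label{cor:general}
Given $r$, every hypergraph with $m>r$ edges of size at most $r$ can be recovered deterministically with $mr\log_2n+\poly(m)\,2^{O(r)}(m/r)^{r/2}$ queries, in time $\poly(n)$ times this bound.
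\end{coro}

This replaces the factor $(rm)^{r/2}$ in the deterministic bound of~\cite{ABM14} by $(m/r)^{r/2}$, the factor that appears in the lower bound.

\paragraph{Lower bounds:} The hard instances of~\cite{AC06,AC08,ABM14} show that the exponential dependence on each of our parameters is necessary.

\begin{prop}\label{prop:lower}
Let $\ell\ge2$ and $m>\ell$. A deterministic learner needs $(m/\ell)^{\ell/2}$ queries for hypergraphs with at most $m$ edges whose sizes differ by at most $\ell-2$, and hence for $(\ell-1,0)$-balanced hypergraphs. If $b\ge2$ divides $r$, it needs $(1+r/b)^b$ queries for $(1,b)$-balanced hypergraphs with $b+1$ edges. A randomized learner with success probability $2/3$ needs a third as many in expectation.
\end{prop}

In particular, for $m>\Delta+2$, Theorem~\ref{thm:almost} is tight up to a factor $2^{O(\Delta)}\poly(m,r)$.

\begin{rmk}
The degrees of our polynomials are absolute constants, but they are large: the exponent of $m$ in Corollary~\ref{cor:uniform} is about $10^3$. For small constant $r$, and for the two families of~\cite{BHW22}, the earlier algorithms use fewer queries. Those of~\cite{AC06,BHW22} also use fewer rounds.
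\end{rmk}

\section{Preliminaries}\label{sec:prelim}

Below, $K$ denotes an explicitly given family of $k$ nonempty sets, $U$ is their union, and $N=|U|$. A set is \emph{independent} for $K$ if it contains no member of $K$. A \emph{transversal} of $K$ is a subset of $U$ that meets every member of $K$.

\begin{defn}
A family $\T$ of sets \emph{avoids} a set $X$ if some $T\in\T$ is disjoint from $X$.
\end{defn}

When $K$ is empty, every construction below returns the family $\{\emptyset\}$.

\subsection{Finding edges}

The next lemma is standard; see~\cite{AC06,ABM14} for variants.

\begin{lem}\label{lem:find}
Given $S$ with $Q(S)=1$, one can find an edge inside $S$ deterministically, in polynomial time and with at most $r\log_2n+3r$ queries.
\end{lem}

\begin{proof}
Start with $P=\emptyset$ and an ordered list $W$ of the vertices of $S$, and maintain $Q(P\cup W)=1$. While $Q(P)=0$, use binary search to find the shortest prefix $W'$ of $W$ with $Q(P\cup W')=1$. Move its last vertex $v$ into $P$, and set $W=W'\setminus\{v\}$.

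At the end $Q(P)=1$. For each $v\in P$, the set $P\setminus\{v\}$ lies inside a set whose answer is $0$, by the choice of the prefix that produced $v$. Hence $P$ is an edge. The number of queries is at most $r(\lceil\log_2n\rceil+1)+1$.
\end{proof}

Both of our learners are instances of Algorithm~\ref{alg:learn}.

\begin{algorithm}[h]
\caption{\textsc{Learn}}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE A procedure that maps $K$ to a family $\T(K)$ of transversals of $K$.
\STATE Set $K=\emptyset$.
\WHILE{some $T\in\T(K)$ has $Q(V\setminus T)=1$}
\STATE Find an edge inside $V\setminus T$ using Lemma~\ref{lem:find}, and add it to $K$.
\ENDWHILE
\STATE Return $K$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:learn}
Suppose $|\T(K)|\le M$ for all $K\subseteq H$. Then Algorithm~\ref{alg:learn} builds at most $m+1$ families and makes at most $mr\log_2n+3mr+(m+1)M$ queries. It returns some $K\subseteq H$ such that $\T(K)$ avoids no edge of $H$.
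\end{lem}

\begin{proof}
The set $V\setminus T$ contains no member of $K$, so each iteration finds a new edge. If $\T(K)$ avoids an edge, then one of the answers in line 2 is $1$ and the loop continues.
\end{proof}

\subsection{Families of sets from expander walks}

Let $p$ be a prime. A point $(a,c)\in\Z_p^2$ defines the hash function $v\mapsto av+c$ on $\Z_p$. If $(a,c)$ is uniform, the values at any two distinct points are independent and uniform. We choose a sequence of such functions by walking on the following graph.

\begin{lem}[{Gabber--Galil~\cite{GG81}; see~\cite[Theorem 8.2]{HLW06}}]
Consider the $8$-regular multigraph on $\Z_p^2$ that joins $(x,y)$ to $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$ and $(x,y\pm(2x+1))$. On the orthogonal complement of the constant vectors, its adjacency matrix has norm at most $5\sqrt2$.
\end{lem}

A \emph{seed of length $L$} consists of a starting vertex and $L-1$ steps in this graph. It determines a walk $(a_1,c_1),\dots,(a_L,c_L)$, and there are $p^28^{L-1}$ seeds. We need the usual hitting property, with a different set at each step.

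\begin{lem}\label{lem:walk}
Let $F_1,\dots,F_L\subseteq\Z_p^2$ each have density at most $1-\beta$. For a uniform seed,
\[
\Pr\big[(a_j,c_j)\in F_j\text{ for all }j\big]\le(1-\beta/10)^L.
\]
\end{lem}

\begin{proof}
Let $P$ be the transition matrix and $\Pi$ the projection onto the constant vectors. Since $5\sqrt2/8<0.9$, we can write $P=0.1\,\Pi+0.9\,E$ with $\|E\|\le1$. Let $D_j$ be the coordinate projection onto $F_j$. Then $\|D_{j+1}\Pi D_j\|\le1-\beta$, and so $\|D_{j+1}PD_j\|\le1-\beta/10$. The probability equals $p^{-2}\mathbf1^{\top}D_LPD_{L-1}\cdots PD_1\mathbf1$, which is at most $(1-\beta)(1-\beta/10)^{L-1}$.
\end{proof}

For Theorem~\ref{thm:almost} we also need explicit cover-free families. Nearly optimal constructions are known~\cite{BG17}. We include a short proof of the form we use, based on repeated hashing as in~\cite{SS90}.

\begin{lem}\label{lem:cff}
Let $R\ge0$ and $d\ge1$ be integers, and let $|U|=N$. In time $\poly(N,d)\,2^{O(R)}d^R$ one can list subsets of $U$ with the following property. For all disjoint $X,Z\subseteq U$ with $|X|\le R$ and $|Z|\le Rd$, some listed set contains $X$ and is disjoint from $Z$.
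\end{lem}

\begin{proof}
If $R=0$, list $U$ alone. Otherwise let $q=4Rd$, choose a prime $p\in[N+q,2(N+q)]$, and identify $U$ with a subset of $\Z_p$. Given a walk, let $\varphi_j(v)=((a_jv+c_j)\bmod p)\bmod q$.

Call a set $I\subseteq[20R]\times\Z_q$ \emph{admissible} if $|I|\le R$ and $\sum_{(j,y)\in I}j\le20R$. For every seed of length $20R$ and every admissible $I$, list the set $\bigcup_{(j,y)\in I}\varphi_j^{-1}(y)$.

To count the admissible sets, give the pair $(j,y)$ weight $2^{-j}/(4d)$, and give a set the product of the weights of its elements. All subsets together have weight at most $\exp(q/(4d))=\exp(R)$. An admissible set has weight at least $2^{-20R}(4d)^{-R}$. So there are at most $2^{O(R)}d^R$ admissible sets. They are closed under taking subsets, and can therefore be enumerated with polynomial overhead. This gives the time bound.

Now fix $X$ and $Z$, and consider an infinite random walk from a uniform start. Under a uniform hash function, two distinct vertices collide with probability at most $\lceil p/q\rceil/p\le2/q$. So a given $v\in X$ collides with some vertex of $Z$ with probability at most $1/2$. Let $j(v)$ be the first step at which $v$ collides with no vertex of $Z$. Lemma~\ref{lem:walk} gives $\Pr[j(v)>j]\le(19/20)^j$, so $\mathbb E\,j(v)\le20$. Hence some walk has $\sum_{v\in X}j(v)\le20R$. For that walk, $I=\{(j(v),\varphi_{j(v)}(v)):v\in X\}$ is admissible, and the corresponding set contains $X$ and is disjoint from $Z$.
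\end{proof}

\section{Recovery of Balanced Hypergraphs}\label{sec:bal}

\subsection{Proof of Theorem~\ref{thm:bal}}

Call a set $X$ \emph{$\rho$-balanced for $K$} if it is independent for $K$ and $|X\setminus g|\le\rho|g\setminus X|$ for every $g\in K$. The theorem follows from the next lemma, which is proved in Section~\ref{sec:mainlem}.

\begin{lem}\label{lem:main}
Given a nonempty family $K$ and integers $\rho,L\ge1$, Algorithm~\ref{alg:avoid} runs in time $\poly(\rho,k,N,L)\,24^L$ and lists at most $8\rho^2k^2N^4\,24^L$ subsets of $U$. For every $X$ that is $\rho$-balanced for $K$, some listed set is disjoint from $X$ and meets all but at most $k\exp(-L/(320\rho))$ members of $K$.
\end{lem}

Take $L=\lceil320\rho\ln(2k)\rceil$, so that fewer than one member is missed, and discard the listed sets that are not transversals. Call the resulting family $\T_\rho(K)$. It avoids every set that is $\rho$-balanced for $K$. Since $320\ln24<1020$,
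\begin{equation}\label{eq:size}
|\T_\rho(K)|\le192\,\rho^2k^2N^4(2k)^{1020\rho}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
For $Z\subseteq U$, let $K_Z$ consist of the members of $K$ that are disjoint from $Z$. Run Algorithm~\ref{alg:learn} with
\[
\T(K)=\{Z\cup T:\ Z\subseteq U,\ |Z|\le b,\ T\in\T_\rho(K_Z)\}.
\]
These sets are transversals of $K$. We have $k\le m$ and $N\le mr$, and there are at most $(N+1)^b$ choices of $Z$. The bounds on queries and time follow from \eqref{eq:size} and Lemmas~\ref{lem:learn} and~\ref{lem:main}.

Let $K$ be the output, and suppose that a $(\rho,b)$-balanced edge $e$ is missing from it. At most $b$ edges $g\in K$ violate $|e^*\setminus g|\le\rho|g\setminus e|$. Form $Z$ by choosing a vertex outside $e$ from each of them. Since $e\notin K$, we have $U\cap e\subseteq e^*$. Therefore $g\setminus e^*=g\setminus e\ne\emptyset$ for every $g\in K$, and $e^*$ is $\rho$-balanced for $K_Z$.

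It follows that some $T\in\T_\rho(K_Z)$ is disjoint from $e^*$. As $T\subseteq U$, it is also disjoint from $e$. So $Z\cup T$ is disjoint from $e$, which contradicts Lemma~\ref{lem:learn}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}\label{sec:mainlem}

Choose a prime $p\in[4\rho N,8\rho N]$ and identify $U$ with a subset of $\Z_p$. The construction is repeated for every $h\in K$ and every $i\in\{1,\dots,|h|\}$. Here $h$ is a guess for the member of $K$ nearest to $X$, and $i$ is a guess for $|h\setminus X|$. For such a pair define
\[
t=\Big\lfloor\frac p{4\rho i}\Big\rfloor,\qquad
\theta=\frac tp\in\Big[\frac1{8\rho i},\frac1{4\rho i}\Big],\qquad
K_{h,i}=\{g\in K:|h\setminus g|\le2\rho i\}.
\]
A seed $\sigma$ of length $L$ and \emph{shifts} $s_1,\dots,s_L\in\Z_p$ determine the \emph{buckets}
\[
B_j=B_j(\sigma,s_j)=\{v\in U:(a_jv+c_j+s_j)\bmod p<t\},\qquad j\in[L].
\]
The seeds will ensure correctness for any choice of shifts. The shifts are used to keep the list short, through the potential
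\[
\Phi(s_1,\dots,s_L)=\sum_\sigma\ \sum_{g\in K_{h,i}}\ \prod_{j=1}^L\Big(1+\big|B_j(\sigma,s_j)\cap(h\setminus g)\big|\Big).
\]

\begin{algorithm}[h]
\caption{\textsc{Avoid}$(K,\rho,L)$}\label{alg:avoid}
\begin{algorithmic}[1]
\FOR{every $h\in K$ and $i\in\{1,\dots,|h|\}$}
\STATE Find shifts with $\Phi(s_1,\dots,s_L)\le p^28^{L-1}k\,(3/2)^L$.
\FOR{every seed $\sigma$, every $g\in K_{h,i}$, every $u\in h$ and every $J\subseteq[L]$}
\FOR{every choice of sets $Y_j\subseteq B_j\cap(h\setminus g)$ with $|Y_j|\le1$, for $j\in[L]$}
\STATE List $T=\bigcup_{j\in J}(B_j\setminus h)\ \cup\ \{u\}\ \cup\ Y_1\cup\dots\cup Y_L$.
\ENDFOR
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
We first bound the cost of the algorithm and then prove its correctness.

\paragraph{Size and running time.}
Suppose the shifts are independent and uniform. For fixed $\sigma$ and $g$, the $L$ factors in the product are independent, and each has mean $1+\theta|h\setminus g|\le3/2$. Hence $\mathbb E\,\Phi\le p^28^{L-1}k(3/2)^L$.

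Once some shifts are fixed, the conditional expectation of $\Phi$ is obtained by replacing each remaining factor with its mean. It can be computed exactly by summing over $\sigma$ and $g$. We fix the shifts one at a time, trying all $p$ values and keeping one that minimizes the conditional expectation. This implements line 2 in time $\poly(\rho,k,N,L)\,8^L$.

The number of tuples $(\sigma,g,Y_1,\dots,Y_L)$ is exactly $\Phi$. There are at most $N2^L$ pairs $(u,J)$ and at most $kN$ pairs $(h,i)$. So at most $k^2N^2p^2\,24^L/8\le8\rho^2k^2N^4\,24^L$ sets are listed, and the time bound follows.

\paragraph{Near and far members.}
Let $X$ be $\rho$-balanced for $K$. We may assume $X\subseteq U$, because passing to $X\cap U$ preserves the hypothesis and does not change the conclusion. Choose $h\in K$ to minimize $|h\setminus X|$, and put
\[
D=h\setminus X,\qquad i=|D|\ge1.
\]
Consider the iteration of the algorithm for this pair $(h,i)$, with the shifts it selects. Call $g\in K$ \emph{far} if $|g\setminus(X\cup h)|\ge i/2$, and \emph{near} otherwise.

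Let $g$ be near. The set $g\setminus X$ is the disjoint union of $g\cap D$ and $g\setminus(X\cup h)$. By the choice of $h$ it has at least $i$ elements. Therefore
\[
|g\cap D|>i/2\qquad\text{and}\qquad|g\setminus X|<3i/2.
\]
Since $h\setminus g\subseteq(D\setminus g)\cup(X\setminus g)$ and $X$ is $\rho$-balanced,
\begin{equation}\label{eq:near}
|h\setminus g|\le\frac i2+\rho\cdot\frac{3i}2\le2\rho i.
\end{equation}
Thus every near member belongs to $K_{h,i}$.

\paragraph{Choosing the seed.}
We attach two sets $A_g\subseteq W_g$ to each $g\in K$.
\begin{itemize}
\item If $g$ is far, let $A_g$ consist of $\lceil i/2\rceil$ vertices of $g\setminus(X\cup h)$, and let $W_g=A_g\cup(X\setminus h)$.
\item If $g$ is near, let $A_g=g\cap D$ and $W_g=D$.
\end{itemize}
In both cases $|A_g|\ge i/2$. Since $|X\setminus h|\le\rho i$, we also have $|W_g|\le2\rho i$, and so $\theta|W_g|\le1/2$. Say that $g$ \emph{succeeds at step $j$} if $B_j\cap W_g=\{v\}$ for some $v\in A_g$. Call $g$ \emph{successful} if it succeeds at some step.

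Let $(a_j,c_j)$ be uniform. Whatever the value of $s_j$, the events $v\in B_j$ have probability $\theta$ and are pairwise independent. So for each $v\in A_g$,
\[
\Pr[B_j\cap W_g=\{v\}]\ge\theta-|W_g|\theta^2\ge\theta/2.
\]
These events are disjoint for different $v$. Hence $g$ succeeds at step $j$ for at least a fraction $\theta|A_g|/2\ge1/(32\rho)$ of the points of $\Z_p^2$. By Lemma~\ref{lem:walk}, a uniform seed leaves $g$ unsuccessful with probability at most $\exp(-L/(320\rho))$. Fix a seed for which at most $k\exp(-L/(320\rho))$ members are unsuccessful. It remains to find a listed set that is disjoint from $X$ and meets every successful member.

\paragraph{Hitting the far members.}
Let
\[
J=\{j:B_j\cap(X\setminus h)=\emptyset\},\qquad T_{\rm out}=\bigcup_{j\in J}(B_j\setminus h).
\]
Then $T_{\rm out}$ is disjoint from $X$. Suppose a far member $g$ succeeds at step $j$. Then $B_j$ contains no vertex of $X\setminus h$, so $j\in J$. Also, $B_j$ contains a vertex of $A_g\subseteq g\setminus h$. Thus $T_{\rm out}$ meets $g$.

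\paragraph{Hitting the near members.}
If no near member is successful, take $g=h$, any $u\in D$, and every $Y_j$ empty. The listed set $T_{\rm out}\cup\{u\}$ then has the required properties.

Otherwise let $T_0$ be the set of all $v\in D$ such that $B_j\cap D=\{v\}$ for some $j$, and fix one such index $j(v)$ for each $v\in T_0$. Distinct vertices have distinct indices. The set $T_0$ meets every successful near member. Let $T_{\rm in}\subseteq T_0$ be inclusion-minimal with this property, and take any $u\in T_{\rm in}$.

By minimality, some successful near member $g$ has $g\cap T_{\rm in}=\{u\}$. By \eqref{eq:near}, $g\in K_{h,i}$. Every $v\in T_{\rm in}\setminus\{u\}$ lies in $B_{j(v)}\cap(h\setminus g)$. Set $Y_{j(v)}=\{v\}$ for these vertices, and let the other $Y_j$ be empty. With these choices the algorithm lists $T_{\rm out}\cup T_{\rm in}$. This set meets every successful member, and it is disjoint from $X$ because $T_{\rm in}\subseteq D$.
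\end{proof}

\section{Almost Uniform Hypergraphs (Proof of Theorem~\ref{thm:almost})}\label{sec:almost}

Write $\Psi(k,R)=(1+k/R)^{R/2}$. Call a set $X$ \emph{$\Delta$-short for $K$} if it is independent for $K$ and $|X|\le|g|+\Delta$ for every $g\in K$. Such a set is also $\Delta$-short for every subfamily of $K$.

\begin{lem}\label{lem:short}
Given $K$ and an integer $\Delta\ge1$, in time $\poly(k,N)\,2^{O(\Delta)}\Psi(k,\Delta)$ one can list a family of transversals of $K$ that avoids every $\Delta$-short set.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
Run Algorithm~\ref{alg:learn} with the families of Lemma~\ref{lem:short}, and let $K$ be the output. Let $e$ be an edge whose size is within $\Delta$ of the minimum. If $e\notin K$, then $e$ is $\Delta$-short for $K$, which contradicts Lemma~\ref{lem:learn}. The same lemma gives the bounds, since $k\le m$ and $N\le mr$.
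\end{proof}

We prove Lemma~\ref{lem:short} by combining Lemma~\ref{lem:main} with a construction for small sets. That construction refines the argument of~\cite{ABM14}, which guesses the frequent variables of a term and applies a cover-free family to the rest. We recompute the degrees after each guess and use Lemma~\ref{lem:cff}.

\begin{lem}\label{lem:small}
Given $K$ and an integer $R\ge1$, in time $\poly(k,N)\,2^{O(R)}\Psi(k,R)$ one can list a family of transversals of $K$ that avoids every independent set of size at most $R$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
For a $\Delta$-short set $X$, let $i(X)=\min_{g\in K}|g\setminus X|$. Fix an integer threshold $\tau\ge1$. We use two observations.

\emph{(A) The sets with $i(X)\le\tau$ are avoided by a family of transversals that can be listed in time $\poly(k,N)\,2^{O(\Delta+\tau)}\Psi(k,\Delta+\tau)$.}

For every $h\in K$ and $u\in h$, form $K'=\{g\setminus h:g\in K,\ u\notin g\}$. Unless $K'$ contains the empty set, apply Lemma~\ref{lem:small} to $K'$ with $R=\Delta+\tau$, and add $u$ to each set obtained. The results are transversals of $K$.

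Given $X$, let $h$ attain $i(X)$ and take $u\in h\setminus X$. Then $|X\setminus h|\le|h\setminus X|+\Delta\le R$. If some $g\in K$ has $g\setminus h\subseteq X$, then $g\setminus X\subseteq h\setminus X$. The choice of $h$ forces equality, so $u\in g$. Hence $K'$ does not contain the empty set, and $X\setminus h$ is independent for $K'$. Some listed transversal of $K'$ is therefore disjoint from $X\setminus h$. It lies outside $h$, so it is disjoint from $X$, and it remains so when $u$ is added.

\emph{(B) The sets with $i(X)>\tau$ are $\rho$-balanced for $K$, with $\rho=1+\lceil\Delta/\tau\rceil$.}

Indeed, $|X\setminus g|\le|g\setminus X|+\Delta\le(1+\Delta/\tau)|g\setminus X|$ for every $g\in K$.

\paragraph{Case 1: $k\le\Delta$.}
Take $\tau=\Delta$, and output the family from (A) together with $\T_2(K)$. By (B), this avoids every $\Delta$-short set. Since $\Psi(k,2\Delta)\le(3/2)^\Delta$, the time is $\poly(k,N)\,2^{O(\Delta)}$.

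\paragraph{Case 2: $k>\Delta$.}
Take $\tau=2040$. The family from (A) can be listed within the stated time, because $\Psi(k,\Delta+\tau)\le(1+k)^{\tau/2}\Psi(k,\Delta)$.

For the sets in (B), apply Lemma~\ref{lem:main} with $\rho=1+\lceil\Delta/\tau\rceil$ and $L=\lceil320\rho\ln(k/\Delta)\rceil$. Since $\rho\le2+\Delta/2040$,
\[
24^L\le24\,(k/\Delta)^{1020\rho}\le24\,k^{2040}\,\Psi(k,\Delta).
\]
Each $X$ in (B) is disjoint from a listed set $T$ that misses at most $\Delta$ members of $K$. For every listed $T$ that misses at most $\Delta$ members, apply Case 1 to the missed members, and output the union of $T$ with each resulting set. These unions are transversals of $K$, and they avoid every $X$ in (B). The last step multiplies the time by $\poly(k,N)\,2^{O(\Delta)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $d=\lceil\sqrt{k/R}\,\rceil$. We build a search tree in which each node holds a list of \emph{current sets}, starting from the members of $K$. If some vertex $v$ lies in more than $d$ current sets, we branch on the first such vertex in the following ways.
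\begin{itemize}
\item \emph{Delete $v$:} discard all current sets that contain $v$.
\item \emph{Keep $v$:} remove $v$ from every current set. This is allowed only if fewer than $R$ vertices have been kept so far.
\end{itemize}
A path contains at most $k/d\le Rd$ deletions. The words that describe the leaves are prefix-free, so they remain distinct when padded at the end to exactly $Rd$ deletions. The number of leaves with $j$ kept vertices is therefore at most
\[
\binom{Rd+j}{j}\le\frac{(2Rd)^j}{j!}\le\exp(2R)\,d^j.
\]

At such a leaf, let $U'$ be the union of the current sets. Apply Lemma~\ref{lem:cff} to $U'$ with parameters $R-j$ and $d$. For each resulting set $S$, let $T$ consist of the deleted vertices, the vertices of $U'\setminus S$, and one vertex from each nonempty current set contained in $S$. List $T$ if it is a transversal of $K$. Summed over all leaves, the time is $\poly(k,N)\,2^{O(R)}d^R$. This is the stated bound, since $d\le2\sqrt{1+k/R}$.

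Let $X$ be independent with $|X|\le R$. Follow the path that keeps $v$ exactly when $v\in X$, and let $j$ be the number of vertices kept. At its leaf, the set $X'=X\cap U'$ has at most $R-j$ elements, and every current set has a vertex outside $X$. At most $(R-j)d$ current sets meet $X'$. Form $Z$ by choosing a vertex outside $X$ from each of them.

Some $S$ contains $X'$ and is disjoint from $Z$. A current set inside this $S$ has no vertex in $Z$, so it does not meet $X'$. Hence the corresponding $T$ is disjoint from $X$. It meets every current set and every discarded set, so it is a transversal of $K$.
\end{proof}

\section{Lower Bounds (Proof of Proposition~\ref{prop:lower})}\label{sec:lower}

The first construction below is from~\cite{AC06,AC08} and the second is from~\cite{ABM14}. We recall them to check their parameters.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Suppose $e$ is a maximal independent set of a hypergraph $H_0$ and is contained in no edge. Then $e$ is the only query on which $H_0$ and $H_0\cup\{e\}$ disagree. A deterministic learner that is correct on both must ask this query when run on $H_0$. A randomized learner must ask it with probability at least $1/3$, since otherwise the two output distributions are at distance less than $1/3$. It therefore suffices to count such sets $e$.

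For the first bound, let $H_0$ consist of $\ell$ disjoint complete graphs on $t$ vertices each. Here $t\ge2$ is the largest integer with $\ell\binom t2\le m-1$, so $\ell t^2\ge\ell\binom{t+1}2\ge m$. Let $e$ take one vertex from each complete graph. There are $t^\ell\ge(m/\ell)^{\ell/2}$ choices, and all edges have size $2$ or $\ell$.

For the second bound, let $H_0$ consist of $b$ disjoint edges of size $t=1+r/b$, and let $e$ omit one vertex from each. Then $|e|=r$ and there are $t^b$ choices. Every hypergraph with at most $b+1$ edges is $(1,b)$-balanced.
\end{proof}

\section{Conclusion and Open Questions}

We showed that monotone DNF formulas with terms of equal length, and balanced hypergraphs more generally, can be learned from membership queries in deterministic polynomial time. For almost uniform hypergraphs, the same construction matches the known lower bound up to a factor $2^{O(\Delta)}\poly(m,r)$.

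Three questions remain. First, can a deterministic polynomial-time algorithm learn $r$-uniform hypergraphs with $O(mr\log n)$ queries and no additive term, as is possible for graphs? Second, the exponent of $m$ for $(\rho,0)$-balanced hypergraphs is linear in $\rho$, but we have not determined its leading constant. Third, our learner finds one edge at a time, and we do not know how few rounds of queries suffice in deterministic polynomial time.

\end{document}
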